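\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\bm\Theta}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\title[A short proof of the turnpike property for LQ GMFC problems]{A short proof of the turnpike property for linear-quadratic graphon mean field control problems}
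\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the exponential turnpike theorem of Bayraktar, Cao and Jian for linear-quadratic graphon mean field control (GMFC) problems with constant coefficients. The proof requires only a coercive running cost and a nonnegative stationary solution of the associated operator Riccati system, and their hypotheses supply both. A bilinear version of the completion of squares shows that the difference of two Riccati solutions, evaluated on two closed-loop trajectories, is constant in time. Combined with one Lyapunov estimate that is uniform in the horizon, this gives the exponential convergence of all feedback coefficients at once, and then the turnpike estimate for states and controls. The same tools produce the stationary solution from coercivity and stabilizability, so the additional hypothesis of Bayraktar, Cao and Jian on the kernel Riccati equation can be dropped.
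\end{abstract}

\maketitle

\section{Introduction}

In a mean field control problem, a planner steers a large population whose members interact through population averages. In the linear-quadratic (LQ) case, splitting the state into its mean and its fluctuation reduces the problem to two matrix Riccati equations; see \cite{Yong} for finite horizons and \cite{HLY} for the infinite horizon.

When the interaction follows a large network, the agents are labeled by $I=[0,1]$ and coupled through a kernel on $I\times I$, called a graphon \cite{Lovasz}. LQ problems of this type are studied in \cite{GC,DDP}, among other works. Their value functions contain a further unknown, a kernel that solves an infinite-dimensional Riccati equation.

The turnpike property says that, on a long horizon, an optimal trajectory stays close to a horizon-independent one except near the two endpoints. For the deterministic theory, see \cite{PZ,LG} and the survey \cite{TZ}. Stochastic LQ problems were treated by Sun, Wang and Yong \cite{SWY}, and mean field ones by Sun and Yong \cite{SY}. The optimal pair of an ergodic problem serves as the reference trajectory in \cite{JJSY,BJ1,BJ2}. Indefinite costs, without mean field interaction, are considered in \cite{HLWX}.

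Bayraktar, Cao and Jian \cite[Theorem 5.1]{BCJ} proved the turnpike property for LQ graphon mean field control (GMFC) problems. They assume positivity of the cost, stabilizability, and a third hypothesis: the stationary equations have a unique solution with a positive kernel, and the finite-horizon kernels converge to that kernel. They conclude that the finite-horizon and ergodic optimal pairs satisfy
\begin{equation}\label{eq:intro}
\int_I\EE\big[|X_T^u(t)-X_\infty^u(t)|^2+|\alpha_T^u(t)-\alpha_\infty^u(t)|^2\big]du\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\quad t\in[0,T],
\end{equation}
with $K,\lambda>0$ independent of $T$, and that $e^{-\lambda t}$ can be omitted when the initial states agree.

Their proof is the only one we know. It imports the exponential convergence of two matrix Riccati equations from \cite{SY}. It then expands the kernel equation around its limit and turns the assumed convergence into a rate by a nonlinear bootstrap. Three further estimates treat the affine coefficient, the mean of $X_T-X_\infty$, and its fluctuation. We replace all of these steps by one identity and one Lyapunov estimate.

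\subsection{Main contributions and organization of the paper}

\begin{itemize}
\item[(i)] \textit{Convergence of the Riccati system from a conserved quantity.} We keep the two matrices and the kernel together as one operator, and we complete the square along two different trajectories (Lemma \ref{l:fundamental}). The remainder is a product of two factors and vanishes if either trajectory follows its feedback. This gives an exact formula for the difference of two Riccati solutions, affine terms included (Lemma \ref{l:conservation}). The rate is read off from this formula, without linearization or prior knowledge of convergence.

\item[(ii)] \textit{Turnpike property.} For a coercive cost, any bound on a nonnegative Riccati solution makes its closed loop exponentially stable, uniformly in the horizon (Lemma \ref{l:stability}). Given a nonnegative stationary solution, this lemma and (i) yield \eqref{eq:intro} in a few lines (Theorem \ref{t:turnpike}). Both assertions of \cite[Theorem 5.1]{BCJ} are included.

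\item[(iii)] \textit{Removal of the third hypothesis.} The first two assumptions of \cite{BCJ} already imply that a unique nonnegative stationary solution exists (Proposition \ref{p:algebraic}). They do not imply the third (Remark \ref{r:example}). This part is not needed to recover the theorem of \cite{BCJ}.
\end{itemize}

The ingredients have antecedents. For deterministic matrix Riccati equations, it is classical that the difference of two solutions factors through the two closed-loop transition matrices; see \cite[Proposition 3.3]{BDM}. Lemma \ref{l:conservation} is a version of that formula with controlled noise, mean field interaction and affine terms. Duality between states and adjoint states is used to prove exponential convergence of deterministic operator Riccati equations in \cite{PZ} and \cite[Lemma 15]{LG}. The use of the value function as a Lyapunov function goes back to Kalman \cite{Kalman}, and adding a correction to a finite-horizon value is familiar from model predictive control \cite{GMTT}. The continuation argument in Proposition \ref{p:finite} is the standard one, also used in \cite{BCJ}. Our contribution is to combine these ideas into a proof of \eqref{eq:intro}. No result on Riccati equations, stabilization or turnpikes is quoted in the proofs.

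Sections \ref{s:finite} and \ref{s:ergodic} solve the finite-horizon and ergodic problems. Section \ref{s:convergence} compares their coefficients, and Section \ref{s:main} proves the turnpike theorem. Section \ref{s:algebraic} constructs the stationary solution.

\subsection{Notation}

We write $L^2(I)$ for $L^2(I;\RR^k)$, where $k$ is the state dimension $d$ or the control dimension $m$, according to context. Matrices act pointwise on functions, and vectors are identified with constant functions. A kernel in $L^2(I\times I)$ and its integral operator are denoted by the same letter. The transpose is $\top$, the adjoint is $*$, and operators always carry the operator norm. The constant $K$ may change from line to line, but from now on it never depends on time, on the horizon, or on initial states. Differential identities along trajectories hold for a.e.\ $t$, and the functions being differentiated are absolutely continuous.

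\section{Finite-horizon control problem}\label{s:finite}

\subsection{Probabilistic setup}

In \cite{BCJ}, each label $u$ has its own scalar Brownian motion $W^u$ and an independent uniform variable $\zeta^u$ on $(0,1)$. Controls are square-integrable Borel functions of $(u,t,W^u_{\cdot\wedge t},\zeta^u)$. An initial state $\xi^u$ is a.s.\ a function of $\zeta^u$, with $u\mapsto\mathrm{Law}(\zeta^u,\xi^u)$ measurable and $\int_I\EE|\xi^u|^2du<\infty$. It can be taken jointly Borel in $(u,\zeta^u)$, because its conditional expectations given the first $n$ binary digits of $\zeta^u$ have this property and converge a.s.

The labels will interact only through expectations. We may therefore replace all the pairs $(W^u,\zeta^u)$ by a single pair $(W,\zeta)$, with augmented filtration $(\mathcal F_t)$. This preserves the joint law of the states and controls attached to each label, and hence the costs and the left side of \eqref{eq:intro}.

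Let $H=L^2(I\times\Omega)$, with $\lan x,z\ran=\int_I\EE[x^u\cdot z^u]du$ and norm $\|\cdot\|$. Let $H_t$ be the subspace of $\mathcal B(I)\otimes\mathcal F_t$-measurable elements, so that initial states lie in $H_0$. Put $\bar x^u=\EE[x^u]$. Then $x=(x-\bar x)+\bar x$ is an orthogonal decomposition into a centered and a deterministic element. A \emph{mean field operator} is an operator of the form
\[
\bN x=N(x-\bar x)+\wh N\bar x,
\]
where $N$ is a matrix, the \emph{local part}, and $\wh N$ is a bounded operator on $L^2(I)$, the \emph{mean part}. We use bold, plain and hatted letters in this way throughout. These operators preserve each $H_t$ and are closed under sums, products and adjoints. We have $\|\bN\|=\max(\|N\|,\|\wh N\|)$. Both the norm and nonnegativity can be tested on any $H_t$, since $H_0$ contains $L^2(I)$ and the centered elements $(\zeta-\frac12)v$, $v\in\RR^d$. Let $\cS$ be the Banach space of self-adjoint mean field operators on states.

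Suppose that $dX=f\,dt+g\,dW$ and $dZ=f'dt+g'dW$ with square-integrable data, and that $\bP$ is a $C^1$ function with values in $\cS$. Then
\begin{equation}\label{eq:ito}
\frac d{dt}\lan\bP X,Z\ran=\lan\dot\bP X+\bP f,Z\ran+\lan\bP X,f'\ran+\lan Pg,g'\ran .
\end{equation}
To see this, write $\lan\bP X,Z\ran=\lan PX,Z\ran+\lan(\wh P-P)\bar X,\bar Z\ran$, and apply It\^o's formula to the first term and the product rule to the second. Only the local part $P$ appears in the It\^o correction.

\subsection{Finite-horizon control problem}

Fix $G\in L^2(I\times I;\RR)$, vectors $b,\sigma\in\RR^d$, and constant matrices of the appropriate sizes. The state equation of \cite{BCJ} is
\begin{equation}\label{eq:state}
dX=(\bA X+B\alpha+b)\,dt+(\bC X+D\alpha+\sigma)\,dW,
\end{equation}
where $\bA x=Ax+\bar A\bar x+\wt AG\bar x$ and $\bC x=Cx+\bar C\bar x+\wt CG\bar x$. Given $X(0)=\xi\in H_0$, one minimizes $J_T(\xi,\alpha)=\int_0^T\ell(X,\alpha)\,dt$, where
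\[
\ell(x,a)=\lan Qx,x\ran+2\lan Sx,a\ran+\lan Ra,a\ran+\lan\bar Q\bar x,\bar x\ran+\lan\wt QG\bar x,\bar x\ran+\lan\check QG\bar x,G\bar x\ran .
\]

A \emph{pair} $(X,\alpha)$ on $[s,T]$ consists of a square-integrable predictable control, jointly measurable with the label, and a solution of \eqref{eq:state} with $X(s)\in H_s$. A \emph{homogeneous pair} is defined in the same way with $b=\sigma=0$. The difference of two pairs is a homogeneous pair. All coefficients are bounded operators preserving $H_t$, so Picard iteration gives unique solutions of \eqref{eq:state} and of the closed-loop equations below. These solutions are jointly measurable, and continuous in $H$.

The following is Assumption 1 of \cite{BCJ}.

\begin{assumption}\label{a:cost}
The matrices $Q,\bar Q,\check Q,R$ are symmetric, with
\[
R>0,\qquad Q-S^\top R^{-1}S>0,\qquad Q+\bar Q-S^\top R^{-1}S>0,\qquad\check Q\ge0,
\]
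and $\lan\wt QG\phi,\phi\ran\ge0$ for all $\phi\in L^2(I)$.
\end{assumption}

Let $\bQ\in\cS$ have local part $Q$ and mean part $\wh Q=Q+\bar Q+\frac12(\wt QG+G^*\wt Q^\top)+G^*\check QG$. Then $\ell$ is the quadratic form of the symmetric bilinear form
\[
\ell(x,a;z,\gamma)=\lan\bQ x+S^\top a,z\ran+\lan Sx+Ra,\gamma\ran .
\]
Under Assumption \ref{a:cost}, both parts of $\bQ-S^\top R^{-1}S$ are uniformly positive. The cost is therefore coercive: for some $c>0$,
\begin{equation}\label{eq:coercive}
\ell(x,a)=\lan(\bQ-S^\top R^{-1}S)x,x\ran+\|R^{1/2}(a+R^{-1}Sx)\|^2\ge c\big(\|x\|^2+\|a\|^2\big).
\end{equation}

\subsection{System of Riccati equations}

For $\bP\in\cS$ with $\cR:=R+D^\top PD>0$, and $p\in L^2(I)$, define
\begin{gather*}
\bM=B^\top\bP+D^\top P\bC+S,\qquad\bT=-\cR^{-1}\bM,\qquad\theta=-\cR^{-1}(B^\top p+D^\top P\sigma),\\
\Phi(\bP)=\bA^*\bP+\bP\bA+\bC^*P\bC+\bQ+\bM^*\bT\in\cS .
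\end{gather*}
These are locally Lipschitz functions of $(\bP,p)$. They are bounded and Lipschitz on bounded subsets of $\{\bP\ge0\}$, because $\cR\ge R$ there. The Riccati system is
\begin{equation}\label{eq:riccati}
\dot\bP+\Phi(\bP)=0,\qquad\dot p+\bA^*p+\bP b+\bC^*P\sigma+\bM^*\theta=0 .
\end{equation}
A \emph{solution} is understood to be $C^1$ with values in $\cS\times L^2(I)$ and to satisfy $\cR>0$. Its \emph{closed-loop pairs} are the pairs with $\alpha=\bT X+\theta$.

\begin{lemma}\label{l:fundamental}
Let $(\bP,p)$ solve \eqref{eq:riccati}. For every pair $(X,\alpha)$ and every homogeneous pair $(Z,\gamma)$,
\begin{equation}\label{eq:fundamental}
\frac d{dt}\lan\bP X+p,Z\ran+\ell(X,\alpha;Z,\gamma)=\big\lan\cR(\alpha-\bT X-\theta),\,\gamma-\bT Z\big\ran .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ito}, the left side equals
\begin{align*}
&\lan\dot\bP X+\dot p+\bP(\bA X+B\alpha+b),Z\ran+\lan\bP X+p,\bA Z+B\gamma\ran\\
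&\qquad+\lan P(\bC X+D\alpha+\sigma),\bC Z+D\gamma\ran+\lan\bQ X+S^\top\alpha,Z\ran+\lan SX+R\alpha,\gamma\ran .
\end{align*}
Put $w=\alpha-\bT X-\theta$. The coefficient of $\gamma$ is $\cR\alpha+\bM X+B^\top p+D^\top P\sigma=\cR w$. The coefficient of $Z$ is
\[
(\dot\bP+\bA^*\bP+\bP\bA+\bC^*P\bC+\bQ)X+\bM^*\alpha+(\dot p+\bA^*p+\bP b+\bC^*P\sigma),
\]
which by \eqref{eq:riccati} equals $\bM^*w=-\bT^*\cR w$.
\end{proof}

Two special cases will be used. First, the equation for $\bP$ does not involve $b,\sigma,p$, so we may take $b=\sigma=p=0$ and $(X,\alpha)=(Z,\gamma)$. This gives the usual completion of squares,
\begin{equation}\label{eq:square}
\frac d{dt}\lan\bP Z,Z\ran+\ell(Z,\gamma)=\|\cR^{1/2}(\gamma-\bT Z)\|^2 .
\end{equation}
Second, let $(X,\alpha)$ be the closed-loop pair on $[0,T]$ starting from $\xi$. Any other pair starting from $\xi$ is $(X+Z,\alpha+\gamma)$ with $(Z,\gamma)$ homogeneous and $Z(0)=0$. Expanding $\ell$ and integrating \eqref{eq:fundamental}, we get
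\begin{equation}\label{eq:verification}
J_T(\xi,\alpha+\gamma)-J_T(\xi,\alpha)=\int_0^T\ell(Z,\gamma)\,dt-2\lan\bP(T)X(T)+p(T),Z(T)\ran .
\end{equation}

\subsection{Solvability of the finite-horizon control problem}

\begin{proposition}\label{p:finite}
Under Assumption \ref{a:cost}, the system \eqref{eq:riccati} has a unique solution $(\bP_T,p_T)$ on $[0,T]$ that vanishes at $T$. For $z\in H_t$,
\begin{equation}\label{eq:value}
\lan\bP_T(t)z,z\ran=\min\Big\{\int_t^T\ell(Z,\gamma)\,ds:\ (Z,\gamma)\text{ homogeneous},\ Z(t)=z\Big\}\ge0 .
\end{equation}
For each $\xi\in H_0$, the closed-loop pair $(X_T,\alpha_T)$ of $(\bP_T,p_T)$ starting from $\xi$ is the unique optimal pair.
\end{proposition}

\begin{proof}
Let $(t_0,T]$ be the maximal backward interval of existence for $\dot\bP+\Phi(\bP)=0$, $\bP(T)=0$, in the open set $\{\cR>0\}\subset\cS$. For $t\ge0$ in this interval, integrating \eqref{eq:square} gives \eqref{eq:value}. Suppose that $t_0\ge0$. The choice $\gamma=0$ in \eqref{eq:value} and Gr\"onwall's inequality show that $\bP_T$ is bounded on $(t_0,T]$. As $\bP_T\ge0$, its derivative is bounded too. Hence $\bP_T$ has a nonnegative limit at $t_0$ and can be continued, a contradiction. The equation for $p_T$ is then linear with continuous coefficients. The last assertion follows from \eqref{eq:verification} and \eqref{eq:coercive}.
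\end{proof}

We write $\bT_T,\theta_T$ for the feedback coefficients of $(\bP_T,p_T)$, so that $\alpha_T=\bT_TX_T+\theta_T$.

\section{Ergodic control problem}\label{s:ergodic}

As in \cite{BCJ}, a pair on $[0,\infty)$ is admissible if $\|X(T)\|^2=o(T)$ and $\int_0^T(\|X\|^2+\|\alpha\|^2)dt=O(T)$ as $T\to\infty$. The ergodic problem is to minimize $\limsup_{T\to\infty}T^{-1}J_T(\xi,\alpha)$ over admissible pairs starting from $\xi$.

\subsection{Stability of the closed-loop equation}

The next lemma applies to both problems. Since $\bP_T$ vanishes at $T$, the form $\lan\bP Y,Y\ran$ need not control $\|Y\|^2$, and we add a small multiple of $\|Y\|^2$ to it.

\begin{lemma}\label{l:stability}
Let Assumption \ref{a:cost} hold and let $\kappa>0$. There are $K,\lambda>0$, depending only on $\kappa$ and the coefficients, with the following property. Suppose that $\dot\bP+\Phi(\bP)=0$ and $0\le\bP\le\kappa$ on $[s,T]$, and that
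\begin{equation}\label{eq:forced}
dY=\{(\bA+B\bT)Y+f\}dt+\{(\bC+D\bT)Y+g\}dW,\qquad Y(s)\in H_s,
\end{equation}
with $f,g$ predictable and square-integrable. Then, with $h=\|f\|^2+\|g\|^2$,
\[
\|Y(t)\|^2\le Ke^{-\lambda(t-s)}\|Y(s)\|^2+K\int_s^te^{-\lambda(t-r)}h(r)\,dr,\qquad t\in[s,T].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ito},
\begin{equation}\label{eq:energy}
\frac d{dt}\lan\bP Y,Y\ran+\ell(Y,\bT Y)=2\lan\bP Y,f\ran+2\lan P(\bC+D\bT)Y,g\ran+\lan Pg,g\ran,
\end{equation}
because the terms free of $f$ and $g$ cancel by the algebra that gave \eqref{eq:square}. The norm of $\bT$ is bounded in terms of $\kappa$. Using \eqref{eq:coercive} and Young's inequality in \eqref{eq:energy}, and It\^o's formula for $\|Y\|^2$, we find $K_0=K_0(\kappa)>0$ such that
\[
\frac d{dt}\lan\bP Y,Y\ran\le-\frac c2\|Y\|^2+K_0h,\qquad\frac d{dt}\|Y\|^2\le K_0(\|Y\|^2+h).
\]
Set $\varepsilon=c/(4K_0)$ and $E=\lan\bP Y,Y\ran+\varepsilon\|Y\|^2$. Then $\varepsilon\|Y\|^2\le E\le(\kappa+\varepsilon)\|Y\|^2$, and
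\[
\dot E\le-\frac c4\|Y\|^2+Kh\le-\lambda E+Kh,\qquad\lambda=\frac c{4(\kappa+\varepsilon)} .
\]
Integrating this inequality proves the lemma.
\end{proof}

\subsection{System of algebraic Riccati equations}

\begin{definition}
A \emph{nonnegative stationary solution} is a time-independent solution $(\bP,p)$ of \eqref{eq:riccati} with $\bP\ge0$.
\end{definition}

\begin{remark}\label{r:dictionary}
The hypotheses of \cite[Theorem 5.1]{BCJ} provide such a solution, and the pairs in that theorem are our closed-loop pairs. The unknowns in \cite{BCJ} are two matrices $P,\bar\Pi$, a kernel $\Lambda$, and $p$. Let $\bP$ have local part $P$ and mean part $\wh P=\bar\Pi+\Lambda$. In the notation of \cite[Section 2.3]{BCJ},
\[
\wh M=\wh{\mathcal M}+\Upsilon,\qquad\wh A^*\wh P+\wh P\wh A+\wh C^*P\wh C+\wh Q=\wh{\mathcal Q}+\Psi_1,\qquad\wh A^*p+\wh Pb+\wh C^*P\sigma=\Psi_2 .
\]
So the local part of the first equation in \eqref{eq:riccati} is their equation for $P$, and its mean part is the sum of their equations for $\bar\Pi$ and $\Lambda$. The second equation is their equation for $p$, and $\bT X+\theta$ is their feedback. This holds for both the differential and the algebraic system. Their Assumption 3 is formulated for positive definite stationary $P,\bar\Pi$. It includes the existence of stationary $\Lambda\ge0$ and $p$, and so $\bP\ge0$.

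The displayed identities use that $\wt QG$ and the kernels are self-adjoint, which also follows from their Assumption 3. In their kernel equations, the terms other than $\wt QG$ and the time derivative always add up to a self-adjoint kernel. Solvability of the stationary equation therefore forces $\wt QG$ to be self-adjoint. Then so are the finite-horizon kernels and their limit $\Lambda$.
\end{remark}

\subsection{Solvability of the ergodic control problem}

\begin{proposition}\label{p:ergodic}
Let Assumption \ref{a:cost} hold and let $(\bP,p)$ be a nonnegative stationary solution. Its closed-loop state starting from $x\in H_s$ at time $s$ satisfies
\begin{equation}\label{eq:moment}
\|X(t)\|\le K(1+\|x\|),\qquad t\ge s .
\end{equation}
Its closed-loop pair $(X_\infty,\alpha_\infty)$ starting from $\xi\in H_0$ is optimal for the ergodic problem.
\end{proposition}

\begin{proof}
Lemma \ref{l:stability} with $f=B\theta+b$ and $g=D\theta+\sigma$ gives \eqref{eq:moment}, and hence admissibility. For an admissible competitor, the last term in \eqref{eq:verification} is $o(\sqrt T)$ and the integral is nonnegative. Divide by $T$ and let $T\to\infty$.
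\end{proof}

\section{Convergence of coefficient functions}\label{s:convergence}

\begin{lemma}\label{l:conservation}
Let Assumption \ref{a:cost} hold, let $(\bP,p)$ be any solution of \eqref{eq:riccati} on $[t,T]$, and let $x,z\in H_t$. Let $(X,\alpha)$ be the closed-loop pair of $(\bP,p)$ with $X(t)=x$, and let $(Z,\gamma)$ be the homogeneous pair with $\gamma=\bT_TZ$ and $Z(t)=z$. Then
\begin{equation}\label{eq:conservation}
\big\lan(\bP(t)-\bP_T(t))x+p(t)-p_T(t),\,z\big\ran=\lan\bP(T)X(T)+p(T),Z(T)\ran .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:fundamental} to these two pairs, once with $(\bP,p)$ and once with $(\bP_T,p_T)$. The right side is zero both times: in the first case its first factor vanishes, and in the second case its second factor does. The term $\ell(X,\alpha;Z,\gamma)$ is the same in both identities. Hence $\lan(\bP-\bP_T)X+p-p_T,Z\ran$ is constant on $[t,T]$. Its values at $t$ and $T$ are the two sides of \eqref{eq:conservation}.
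\end{proof}

\begin{proposition}\label{p:convergence}
Let Assumption \ref{a:cost} hold, let $(\bP,p)$ be a nonnegative stationary solution, and let $\lambda$ be the rate in Lemma \ref{l:stability} for $\kappa=\|\bP\|$. For $0\le t\le T$, we have $0\le\bP_T(t)\le\bP$ and
\[
\|\bP_T(t)-\bP\|+\|p_T(t)-p\|+\|\bT_T(t)-\bT\|+\|\theta_T(t)-\theta\|\le Ke^{-\lambda(T-t)/2}.
\]
\end{proposition}

\begin{proof}
Take $\gamma=\bT Z$ in \eqref{eq:value}. By \eqref{eq:square} for $\bP$, the resulting cost is $\lan\bP z,z\ran-\lan\bP Z(T),Z(T)\ran$. Therefore $\bP_T(t)\le\bP$, and Lemma \ref{l:stability} applies to every $\bP_T$ with $\kappa=\|\bP\|$.

In \eqref{eq:conservation} we thus have $\|Z(T)\|\le Ke^{-\lambda(T-t)/2}\|z\|$, while $\|X(T)\|\le K(1+\|x\|)$ by \eqref{eq:moment}. Taking the supremum over $\|z\|\le1$ gives
\[
\|(\bP-\bP_T(t))x+p-p_T(t)\|\le K(1+\|x\|)e^{-\lambda(T-t)/2},\qquad x\in H_t .
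\]
The choice $x=0$ bounds $p-p_T(t)$, and the supremum over $\|x\|\le1$ then bounds $\bP-\bP_T(t)$. The other two bounds follow because $(\bT,\theta)$ is a Lipschitz function of $(\bP,p)$ on bounded subsets of $\{\bP\ge0\}$.
\end{proof}

\section{Main result}\label{s:main}

\begin{theorem}\label{t:turnpike}
Let Assumption \ref{a:cost} hold and let $(\bP,p)$ be a nonnegative stationary solution. Let $(X_T,\alpha_T)$ be the optimal pair of Proposition \ref{p:finite} starting from $\xi_1\in H_0$, and let $(X_\infty,\alpha_\infty)$ be the optimal pair of Proposition \ref{p:ergodic} starting from $\xi_2\in H_0$. There are $K,\lambda>0$, independent of $T,\xi_1,\xi_2$, such that for all $t\in[0,T]$,
\begin{equation}\label{eq:turnpike}
\begin{aligned}
&\|X_T(t)-X_\infty(t)\|^2+\|\alpha_T(t)-\alpha_\infty(t)\|^2\\
&\qquad\le K\|\xi_1-\xi_2\|^2e^{-\lambda t}+K(1+\|\xi_2\|^2)e^{-\lambda(T-t)} .
\end{aligned}
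\end{equation}
\end{theorem}

\begin{proof}
Take $\lambda$ from Proposition \ref{p:convergence} and set $Y=X_T-X_\infty$. Then
\[
\alpha_T-\alpha_\infty=\bT_TY+w,\qquad w:=(\bT_T-\bT)X_\infty+\theta_T-\theta .
\]
Proposition \ref{p:convergence} and \eqref{eq:moment} give $\|w(t)\|^2\le K(1+\|\xi_2\|^2)e^{-\lambda(T-t)}$. Since $(Y,\bT_TY+w)$ is a homogeneous pair, $Y$ solves \eqref{eq:forced} with the feedback $\bT_T$ and with $f=Bw$, $g=Dw$. By Lemma \ref{l:stability},
\[
\|Y(t)\|^2\le K\|\xi_1-\xi_2\|^2e^{-\lambda t}+K(1+\|\xi_2\|^2)\int_0^te^{-\lambda(t-r)}e^{-\lambda(T-r)}dr .
\]
The integral is at most $e^{-\lambda(T-t)}/(2\lambda)$, which proves the bound for the states. The bound for the controls follows from $\|\alpha_T-\alpha_\infty\|\le K\|Y\|+\|w\|$.
\end{proof}

\begin{remark}
By Remark \ref{r:dictionary}, Theorem \ref{t:turnpike} applies under the hypotheses of \cite[Theorem 5.1]{BCJ}, to the same two pairs. The left sides of \eqref{eq:intro} and \eqref{eq:turnpike} coincide. For fixed initial states we obtain \eqref{eq:intro}, and for $\xi_1=\xi_2$ the term in $e^{-\lambda t}$ vanishes. These are the two assertions of that theorem.
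\end{remark}

\section{Unique solvability of the system of algebraic equations}\label{s:algebraic}

We now show that the stationary solution need not be assumed. The following is Assumption 2 of \cite{BCJ}, except that there $\wh F$ must be the sum of a matrix and a square-integrable kernel.

\begin{assumption}\label{a:stabilizable}
There are a matrix $F\in\RR^{m\times d}$ and a bounded operator $\wh F:L^2(I;\RR^d)\to L^2(I;\RR^m)$ such that all solutions of
\[
dZ=(A+BF)Z\,dt+(C+DF)Z\,dW,\qquad\dot y=(\wh A+B\wh F)y,
\]
with $Z(0)\in H_0$ and $y(0)\in L^2(I)$, satisfy $\int_0^\infty(\|Z\|^2+\|y\|^2)dt<\infty$.
\end{assumption}

\begin{proposition}\label{p:algebraic}
Under Assumptions \ref{a:cost} and \ref{a:stabilizable}, there is exactly one nonnegative stationary solution $(\bP,p)\in\cS\times L^2(I)$. In particular, \eqref{eq:turnpike} holds under these two assumptions alone.
\end{proposition}

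\begin{proof}
\textit{Step 1: a bound on $\bP_T$.} As in \cite[Section 4]{SY}, we compare with stabilizing controls. The Riccati equation is autonomous, so $\bP_T(t)=\bP_{T-t}(0)$. For $v\in\RR^d$, let $Z$ be as in Assumption \ref{a:stabilizable} with $Z(0)=(\zeta-\frac12)v$. It stays centered, so $(Z,FZ)$ is a homogeneous pair of finite total cost. By \eqref{eq:value}, $v^\top P_T(0)v$ is bounded in $T$. Hence the nonnegative matrices $P_T(t)$ are uniformly bounded.

Next let $y$ be as in Assumption \ref{a:stabilizable} with $y(0)=z\in L^2(I)$, and put $a=\wh Fy$ and $g=\bC y+Da$. These functions are deterministic and square-integrable on $[0,\infty)$. Let $Y$ solve \eqref{eq:forced} with the feedback $\bT_T$, this $g$, $f=0$ and $Y(0)=0$. Then $Y$ is centered, and $(y+Y,a+\bT_TY)$ is a homogeneous pair starting from $z$. Centered and deterministic elements are orthogonal, so \eqref{eq:value} and \eqref{eq:energy} give
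\[
\lan\wh P_T(0)z,z\ran\le\int_0^T\big\{\ell(y,a)+\ell(Y,\bT_TY)\big\}dt=\int_0^T\big\{\ell(y,a)+\lan P_Tg,g\ran\big\}dt .
\]
The right side is bounded in $T$. The uniform boundedness principle, applied to $\wh P_T(0)^{1/2}$, now yields $\kappa$ such that $0\le\bP_T(t)\le\kappa$ for all $0\le t\le T$.

\textit{Step 2: existence of $\bP$.} For $T'\ge T$, apply Lemma \ref{l:conservation} on $[0,T]$, with $b=\sigma=0$, to the solution $(\bP_{T'},0)$. Both trajectories now decay by Lemma \ref{l:stability}, so $\|\bP_{T'}(0)-\bP_T(0)\|\le Ke^{-\lambda T}$. Thus $\bP_T(0)$ converges in $\cS$ to some $\bP\ge0$. Letting $T\to\infty$ in
\[
\bP_{T+1}(0)-\bP_T(0)=\int_T^{T+1}\Phi(\bP_s(0))\,ds
\]
gives $\Phi(\bP)=0$.

\textit{Step 3: existence of $p$, and uniqueness.} Let $\mathcal L=\wh A+B\wh\Theta$. The stationary equation for $p$ reads
\[
\mathcal L^*p=-\bP b-(\bC+D\bT)^*P\sigma .
\]
When $f=g=0$, the mean of a solution of \eqref{eq:forced} is $e^{t\mathcal L}\bar Y(0)$. Lemma \ref{l:stability} therefore gives $\|e^{t\mathcal L}\|\le Ke^{-\lambda t/2}$. Hence $\mathcal L$ has the bounded inverse $-\int_0^\infty e^{t\mathcal L}dt$, and $p$ exists. Finally, by Proposition \ref{p:convergence}, every nonnegative stationary solution equals $\lim_{T\to\infty}(\bP_T(0),p_T(0))$.
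\end{proof}

\begin{remark}\label{r:example}
Assumption 3 of \cite{BCJ} can fail under Assumptions \ref{a:cost} and \ref{a:stabilizable}. Take $d=m=1$, $G\equiv1$, $B=Q=R=1$, $\wt A=-1$, and all other matrices zero. Both assumptions hold, with $F=\wh F=-1$. Here $P=\bar\Pi=1$, the operator $G$ projects onto the constants, and the mean part of $\Phi(\bP)=0$ is $\wh P^2+G\wh P+\wh PG=1$. Its nonnegative solution is $\wh P=1+(\sqrt2-2)G$. Thus $\Lambda\equiv\sqrt2-2$, which is not a positive kernel.
\end{remark}

{\small
\begin{thebibliography}{99}

\bibitem{BCJ} E.~Bayraktar, Z.~Cao, and J.~Jian. Long-time behavior and turnpike properties of linear-quadratic graphon mean field control problems. arXiv:2607.18000, 2026.

\bibitem{BJ1} E.~Bayraktar and J.~Jian. Ergodicity and turnpike properties of linear-quadratic mean field control problems. arXiv:2502.08935, 2025.

\bibitem{BJ2} E.~Bayraktar and J.~Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815, 2026.

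\bibitem{BDM} A.~N. Bishop and P.~Del Moral. On the stability of Kalman--Bucy diffusion processes. arXiv:1610.04686, 2016.

\bibitem{DDP} A.~De Crescenzo, F.~de Feo, and H.~Pham. Linear-quadratic optimal control for non-exchangeable mean-field SDEs and applications to systemic risk. Preprint, 2025.

\bibitem{GC} S.~Gao and P.~E. Caines. Graphon control of large-scale networks of linear systems. \emph{IEEE Trans. Automat. Control}, 65:4090--4105, 2020.

\bibitem{GMTT} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Automat. Control}, 50:546--558, 2005.

\bibitem{HLWX} Y.~Hu, Z.~Li, H.~Wang, and J.~Xiong. Turnpike properties for exploratory stochastic linear-quadratic optimal control with indefinite cost functionals. arXiv:2610.41139, 2026.

\bibitem{HLY} J.~Huang, X.~Li, and J.~Yong. A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon. \emph{Math. Control Relat. Fields}, 5:97--139, 2015.

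\bibitem{JJSY} J.~Jian, S.~Jin, Q.~Song, and J.~Yong. Long-time behaviors of stochastic linear-quadratic optimal control problems. arXiv:2409.11633, 2024.

\bibitem{Kalman} R.~E. Kalman. Contributions to the theory of optimal control. \emph{Bol. Soc. Mat. Mexicana}, 5:102--119, 1960.

\bibitem{LG} Z.~Li and R.~Guglielmi. Turnpike property for generalized linear-quadratic problems. arXiv:2208.00307, 2022.

\bibitem{Lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{PZ} A.~Porretta and E.~Zuazua. Long time versus steady state optimal control. \emph{SIAM J. Control Optim.}, 51:4242--4273, 2013.

\bibitem{SWY} J.~Sun, H.~Wang, and J.~Yong. Turnpike properties for stochastic linear-quadratic optimal control problems. arXiv:2202.12699, 2022.

\bibitem{SY} J.~Sun and J.~Yong. Turnpike properties for mean-field linear-quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 62:752--775, 2024.

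\bibitem{TZ} E.~Tr\'elat and E.~Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342, 2025.

\bibitem{Yong} J.~Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. \emph{SIAM J. Control Optim.}, 51:2809--2838, 2013.

\end{thebibliography}
}

\end{document}
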